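\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\LL}{\mathbb{L}^2}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ave}{\operatorname{ave}}

\begin{document}

\title[Polynomial regression under a fixed noise law]{Optimality Analysis of the function-on-function Polynomial regression model under a fixed noise law}
\author{Claude}
\date{Autonomous unpublished manuscript}

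\begin{abstract}
We study how far the rates of Gupta and Sivananthan for function-on-function polynomial regression can be improved when the law of the noise curve is fixed. We assume a bounded predictor, eigenvalues of order $i^{-b}$, a source condition, and independent noise of finite variance. For prediction, and for estimation under H\"older source conditions, their rate is minimax optimal if and only if the noise has finite Fisher information in some nonzero direction. This can fail for a reason that no finite set of linear functionals detects. Let $r$ be the H\"older exponent and let $s\in[0,\frac12]$ index the error norm. If the noise is Brownian motion conditioned to stay in an interval, their rate $n^{-b(r+s)/(1+b+2rb)}$ is optimal for every finite-rank projection of the response. Whole curves nevertheless give $n^{-4b(r+s)/(3+4b+6rb)}$, which is sharp in the worst case over predictors. A second noise with equally regular projections allows the noiseless rate $n^{-(r+s)}$, which no noise law can beat in that worst case. The two faster estimators use the noise law and the moment operator of the predictor. The operator is not needed if $r\le 4-\frac1{2b}$ in the first example or, at a logarithmic cost, if $r\le\frac12$ in the second.
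\end{abstract}

\maketitle

\section{Introduction}
This paper concerns the regression of one random curve on polynomials of another. We ask whether the known convergence rates remain optimal once the law of the noise curve is held fixed.

\subsection{Polynomial Regression Model}
Let $S_1$ be a compact interval, $S_2=[0,1]$ and $p\ge1$. We observe $n$ independent copies of $(X,Y)\in L^2(S_1)\times L^2(S_2)$, where
\begin{equation}\label{model}
Y(t)=\beta_0^*(t)+\sum_{l=1}^p\int_{S_1^l}\beta_l^*(t,s_1,\dots,s_l)\prod_{i=1}^lX(s_i)\,ds_i+\epsilon(t).
\end{equation}
The square-integrable kernels $\beta^*=(\beta_0^*,\dots,\beta_p^*)$ are unknown. The noise $\epsilon$ is centred, is independent of $X$, and has law $Q$.

For scalar responses, the quadratic model was studied by Yao and M\"uller \cite{YM} and the regularized polynomial model by Holzleitner and Pereverzyev \cite{HP}. Gupta and Sivananthan \cite{GS} treat \eqref{model} by spectral regularization under a general source condition. Their errors are indexed by $s\in[0,\frac12]$, with $s=0$ for estimation and $s=\frac12$ for prediction. We denote their rate by $\rho_n$; see \eqref{rates}. Their upper bound requires $\E\|\epsilon\|^2<\infty$. Their matching lower bound is proved for Gaussian white noise, which does not take values in $L^2(S_2)$. The argument adapts to Gaussian noise in $L^2(S_2)$, so $\rho_n$ is optimal for the worst noise law. This leaves open for which of the laws covered by the upper bound it is optimal. The same is true in kernel regression \cite{CDV,BM} and its extensions to Hilbert-valued responses \cite{LMMG,MSMGL}, where the lower bounds also choose a convenient noise.

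For scalar noise the picture is classical. The inverse Fisher information replaces the variance, and it can be reached without knowing the noise density \cite{Stone,Bickel}; see \cite{Ef,YSS} for nonparametric regression. Singularities of the density lead to faster rates \cite{JMR,CS}. One might therefore expect that a functional response can beat $\rho_n$ only if some finite set of linear functionals of the noise has infinite Fisher information. We show that this is false, and that the gain can be as large as removing the noise altogether. We know of no earlier separation of this kind.

\subsection{Contribution}
All results are under Assumptions \ref{as1}--\ref{as4}, which are those of \cite{GS} with the independence of the noise made explicit.

\noindent\emph{(i)} For each noise law we define $\sigma_*^2$, the trace of its inverse Fisher information. If $\sigma_*>0$, it replaces the variance in the asymptotic minimax error, up to constants that do not depend on $Q$. If $\sigma_*=0$, and either $s>0$ or the source condition is of H\"older type, the minimax error is $o(\rho_n)$. One estimator, which does not know $Q$, attains both upper bounds (Theorems \ref{thm:adapt} and \ref{thm:low}, Corollary \ref{cor}).

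\noindent\emph{(ii)} We give two bounded noise processes for which $\rho_n$ is optimal for \emph{every} finite-rank projection of the response (Theorem \ref{thm:rank}), while whole curves give faster rates when $Q$ is known (Theorem \ref{thm:fast}). The first is Brownian motion confined to an interval, which is a stationary diffusion. The second is a cascade of random signs.

\noindent\emph{(iii)} Both faster rates are sharp in the worst case over predictors, and the second cannot be improved in that sense for any noise law, including $\epsilon=0$ (Theorem \ref{thm:sharp}).

For the H\"older source condition with exponent $r$, the rates are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Noise & Any fixed finite-rank projection & Whole curve\\
\midrule
Gaussian (non-degenerate) & $n^{-b(r+s)/(1+b+2rb)}$ & $n^{-b(r+s)/(1+b+2rb)}$\\
Confined Brownian motion & $n^{-b(r+s)/(1+b+2rb)}$ & $n^{-4b(r+s)/(3+4b+6rb)}$\\
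Sign cascade & $n^{-b(r+s)/(1+b+2rb)}$ & $n^{-(r+s)}$\\
\bottomrule
\end{tabular}
\end{center}
The two faster rates hold for all $r>0$ if the operator $\Gamma$ of Section \ref{sec2} is known. Without $\Gamma$, we obtain the first for $r\le4-\frac1{2b}$, and the second up to a power of $\log n$ for $r\le\frac12$.

\subsection{Notations}
Hilbert space norms and operator norms are written $\|\cdot\|$. Unless stated otherwise, the constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on $p$ and the quantities in Assumptions \ref{as1}--\ref{as3}. We use the total variation distance $\TV\in[0,1]$ and the squared Hellinger distance $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Recall that $\TV\le H$ and that $H^2$ is subadditive over products. The law of $\epsilon+u$ is $Q_u$. The projection $\Pi_K$ averages a function over each of the $K$ equal subintervals of $[0,1]$.

\subsection{Organization}
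Section \ref{sec2} introduces the estimators, the quantity $\sigma_*$ and the examples. Section \ref{sec3} contains the assumptions and the upper bounds, followed by the lemmas they use. Section \ref{sec4} proves the lower bounds.

\section{Model and Preliminaries}\label{sec2}
Put $\Y=L^2(S_2)$, $\mathcal F=\oplus_{l=0}^pL^2(S_1)^{\otimes l}$ and $\LL=\Y\otimes\mathcal F$. Let $\chi(x)=(1,x,\dots,x^{\otimes p})\in\mathcal F$. For $\beta\in\LL$, define $\beta[x]\in\Y$ by linear extension of $(y\otimes f)[x]=\langle f,\chi(x)\rangle y$. Then $\|\beta[x]\|\le\|\beta\|\|\chi(x)\|$, and \eqref{model} reads $Y=\beta^*[X]+\epsilon$.

Let $\Gamma=\E[\chi(X)\otimes\chi(X)]$, and let $\Gamma_n$ be its empirical version. Operators on $\mathcal F$ or on $\Y$ act on $\LL$ through the corresponding factor. With this convention $\Gamma$ is the operator $\mathbb A^*\mathbb A$ of \cite{GS}. For $0\le s\le\frac12$ and $\lambda>0$, put $\|\beta\|_s=\|\Gamma^s\beta\|$ and $\|\beta\|_{(\lambda)}=\|(\Gamma+\lambda)^{1/2}\beta\|$. Then
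\begin{equation}\label{norms}
\|\beta\|_{1/2}^2=\E\|\beta[X]\|^2,\qquad \|\beta\|_s\le\lambda^{s-\frac12}\|\beta\|_{(\lambda)}.
\end{equation}

We use the spectral cut-off $g_\lambda(x)=x^{-1}\mathbf 1\{x\ge\lambda\}$. Given pairs $(X_i,Z_i)_{i\le n}$ and a preliminary estimate $\bar\beta$, define
\begin{align}
\hat\beta_\lambda&=g_{\lambda/2}(\Gamma_n)\,\frac1n\sum_{i=1}^nZ_i\otimes\chi(X_i),\label{est1}\\
\tilde\beta_\lambda&=g_\lambda(\Gamma)\Big(\Gamma\bar\beta+\frac1n\sum_{i=1}^n(Z_i-\bar\beta[X_i])\otimes\chi(X_i)\Big).\label{est2}
\end{align}
With $Z_i=Y_i$, \eqref{est1} is one of the estimators of \cite{GS}. The variant \eqref{est2} uses $\Gamma$. Our improvements come from taking for $Z_i$ a nonlinear correction of $Y_i$.

Let $\mathcal T$ be the space of functions $F(y)=f(\langle y,w_1\rangle,\dots,\langle y,w_d\rangle)$ on $\Y$, where $d\ge1$, $w_i\in\Y$, and $f\in C^2(\mathbb R^d)$ has bounded first and second derivatives. Let $Q$ be centred with $\sigma^2=\E\|\epsilon\|^2<\infty$. Then $\mathcal T$ is a dense subspace of $L^2(Q)$.

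\begin{definition}
A vector $u\in\Y$ is a \emph{Fisher direction} of $Q$ if there is a function $S_u\in L^2(Q)$, called its \emph{score}, such that
\begin{equation}\label{score}
\E\langle\nabla F(\epsilon),u\rangle=\E[F(\epsilon)S_u(\epsilon)]\qquad\text{for all }F\in\mathcal T.
\end{equation}
\end{definition}

This is the usual notion of a square-integrable logarithmic derivative \cite{Bog}. Constant and linear $F$ give $\E S_u=0$ and $u=\E[\epsilon S_u]$. The scores form the orthogonal complement in $L^2(Q)$ of
\[
\mathcal Z=\{F\in\mathcal T:\E\nabla F(\epsilon)=0\}.
\]
Indeed, scores are orthogonal to $\mathcal Z$ by \eqref{score}. Conversely, let $S\perp\mathcal Z$ and $F\in\mathcal T$. Since $F-\langle\E\nabla F(\epsilon),\cdot\rangle\in\mathcal Z$, the identity \eqref{score} holds with $u=\E[\epsilon S]$ and $S_u=S$.

Let $(S_{u_k})_k$ be an orthonormal basis of the space of scores, and let $(e_j)_j$ be one of $\Y$. Since $\langle u_k,e_j\rangle=\E[\langle\epsilon,e_j\rangle S_{u_k}]$, Parseval's identity gives
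\begin{equation}\label{sigstar}
\sigma_*^2:=\sum_k\|u_k\|^2=\sum_j\inf_{F\in\mathcal Z}\E\big(\langle\epsilon,e_j\rangle-F(\epsilon)\big)^2\le\sigma^2 .
\end{equation}
Thus $\sigma_*$ does not depend on the bases, and $\sigma_*>0$ exactly when $Q$ has a nonzero Fisher direction. For a smooth density on $\mathbb R^d$ with finite Fisher information matrix $J$, we have $\sigma_*^2=\operatorname{trace}J^{-1}$.

\begin{example}[Gaussian noise]
If $Q=N(0,\Sigma)$, then $\langle\epsilon,e_j\rangle$ is the score of $\Sigma e_j$. Hence $\sigma_*=\sigma$.
\end{example}

\begin{example}[Confined Brownian motion]\label{ex:taboo}
Let $\mathbb W$ be Wiener measure on $C[0,1]$ with the starting point distributed according to Lebesgue measure on $(-\frac\pi2,\frac\pi2)$. Put
\begin{equation}\label{taboo}
dQ(y)=\tfrac2\pi e^{1/2}\cos y(0)\cos y(1)\,\mathbf 1\{\|y\|_\infty<\tfrac\pi2\}\,d\mathbb W(y).
\end{equation}
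This is the stationary version of Brownian motion conditioned never to leave $(-\frac\pi2,\frac\pi2)$, also called the taboo process \cite{Knight}. By the sine expansion of the Dirichlet heat kernel, it is a Markov process with marginal density $q(x)=\frac2\pi\cos^2x$, and its transition density relative to $q$ is
\begin{equation}\label{kernel}
\mathsf k_t(x,x')=\sum_{k\ge1}e^{-(k^2-1)t/2}U_k(x)U_k(x'),\qquad U_k(x)=\frac{\sin k(x+\frac\pi2)}{\cos x}.
\end{equation}
The $U_k$ form an orthonormal basis of $L^2(q)$, with $U_1=1$ and $|U_k|\le k$. In particular $\mathsf k_t$ is bounded for each $t>0$. The process is centred and $\sigma^2=\frac{\pi^2}{12}-\frac12$.
\end{example}

\begin{example}[Sign cascade]\label{ex:sign}
Attach independent signs $\varsigma_I$ to the dyadic intervals $I\subseteq[0,1)$, with $\PP(\varsigma_I=-1)=\gamma_k:=2^{-1-k/2}$ when $|I|=2^{-k}$, $k\ge0$. Put $\epsilon(t)=\prod_{I\ni t}\varsigma_I$. Since $\sum_k\gamma_k<\infty$, almost surely the product is eventually constant for almost every $t$. Each $\epsilon(t)$ is a fair sign, and $\sigma=1$.
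\end{example}

\section{Main Results}\label{sec3}
We first list the assumptions and the rates.

\begin{assumption}\label{as1}
The target lies in $\Omega_{\varphi,R}=\{\varphi(\Gamma)f:f\in\LL,\ \|f\|\le R\}$. Here $R>0$, and $\varphi:[0,\infty)\to[0,\infty)$ is continuous, is non-decreasing and vanishes exactly at $0$.
\end{assumption}
\begin{assumption}\label{as2}
Almost surely $\|X\|^2\le\kappa$. Consequently $\|\chi(X)\|^2\le\tilde\kappa:=\sum_{l=0}^p\kappa^l$.
\end{assumption}
\begin{assumption}\label{as3}
For some $b>1$ and $b_0,b_1>0$, the positive eigenvalues of $\Gamma$ on $\mathcal F$ satisfy $b_0i^{-b}\le\mu_i\le b_1i^{-b}$ for all $i\ge1$. We write $\phi_i$ for the orthonormal eigenvectors.
\end{assumption}
\begin{assumption}\label{as4}
The noise is centred and independent of $X$, and $\sigma\le1$.
\end{assumption}
The bound $\sigma\le1$ only fixes the unit of the response. Assumption \ref{as3} implies that $\mathcal N(\lambda)=\sum_i\mu_i/(\mu_i+\lambda)\lesssim\lambda^{-1/b}$.

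Put $\psi(x)=\varphi(x)x^{\frac12+\frac1{2b}}$ and $\tilde\psi(x)=\varphi(x)x^{\frac23+\frac1{2b}}$. For $v>0$ define
\begin{equation}\label{rates}
\begin{aligned}
\lambda_n(v)&=\psi^{-1}(\sqrt{v/n}),&\rho_n(v)&=\lambda_n(v)^s\varphi(\lambda_n(v)),\\
\tilde\lambda_n&=\tilde\psi^{-1}(n^{-2/3}),&\tilde\rho_n&=\tilde\lambda_n^s\varphi(\tilde\lambda_n).
\end{aligned}
\end{equation}
The rate of \cite{GS} is $\rho_n=\rho_n(1)$. The quantity $\rho_n(v)$ is a non-decreasing function of $v/n$. Since $\rho_n(v)=\sqrt{v/n}\,\lambda_n(v)^{s-\frac12-\frac1{2b}}$, we have
\begin{equation}\label{scal}
\rho_n(Av)\le\sqrt A\,\rho_n(v)\qquad(A\ge1).
\end{equation}
In the same way $\tilde\rho_{n/A}\le A^{2/3}\tilde\rho_n$. So using a fixed fraction of the sample costs only a constant factor.

The first theorem holds for every noise law. Its estimator is a one-step correction in the tradition of \cite{Stone,Bickel}. The lemmas used in the next proofs are stated and proved at the end of the section.

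\begin{theorem}\label{thm:adapt}
Suppose Assumptions \ref{as1}--\ref{as4} hold. There are an estimator $\hat\beta$, built from the data, $\varphi$ and $b$ alone, and a constant $C$ not depending on $Q$, such that for all $0\le s\le\frac12$, $v>\sigma_*^2$ and $\delta\in(0,1)$,
\[
\limsup_{n\to\infty}\sup_{\beta^*\in\Omega_{\varphi,R}}\PP\big\{\|\hat\beta-\beta^*\|_s>C\delta^{-1}\rho_n(v)\big\}\le\delta .
\]
\end{theorem}

\begin{proof}
By \eqref{scal} we may assume that there are three independent blocks of $n$ observations. Put
\[
\bar\lambda=\lambda_n(1),\qquad\tau^2=\bar\lambda\varphi(\bar\lambda)^2=\bar\lambda^{-1/b}/n,\qquad\omega=\varphi(\bar\lambda)+\bar\lambda^{1/(2b)}.
\]
Then $\omega\to0$. For large $n$ we have $n^{-1/2}\le\omega\tau$, $\tau\le\omega\le1$ and $\bar\lambda\ge n^{-b/(b+1)}$. Take $\Psi_k,L_k,v_k$ from Lemma \ref{lem:family}. Let $k_n\to\infty$ so slowly that $L=\max\{k_n,L_1,\dots,L_{k_n}\}$ satisfies $L^4\omega\to0$.

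\emph{Step 1: the pilot.} Let $\bar\beta$ be \eqref{est1} on the first block, with $Z=Y$ and $\lambda=\bar\lambda$. Put $\Delta=\beta^*-\bar\beta$. Lemma \ref{lem:step}(b) gives $\E\|\Delta\|_{(\bar\lambda)}^2\lesssim\tau^2$. By Markov's inequality and \eqref{norms}, with probability at least $1-\delta/2$,
\[
\|\Delta\|_{1/2}\le A\tau,\qquad\sup_{\|x\|^2\le\kappa}\|\Delta[x]\|\le A\omega,\qquad\text{where }A=C\delta^{-1/2}\ge1.
\]
Fix such a $\Delta$. The limits below are uniform in $\Delta$ and $\beta^*$.

\emph{Step 2: choice of the correction.} Write $\hat\epsilon=Y-\bar\beta[X]=\epsilon+\Delta[X]$, and let $\ave$ denote the average over the second block. For $k\le k_n$ put
\[
\hat v_k=\ave\|\Psi_k(\hat\epsilon)\|^2+\|I-\ave D\Psi_k(\hat\epsilon)\|^2,\qquad
\hat c_k=\ave(\hat\epsilon-\Psi_k(\hat\epsilon)),\qquad c_k=\E\hat c_k.
\]
Replacing $\hat\epsilon$ by $\epsilon$ changes $\hat v_k$ by $O(L^2A\omega)$. By the form of $D\Psi_k$ in Lemma \ref{lem:family}, all the averages are averages of Hilbert-valued variables, so their variances are of order $1/n$. This gives
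\[
\E|\hat v_k-v_k|\lesssim L^2A\omega,\qquad\E\|\hat c_k-c_k\|\lesssim LAn^{-1/2}\le LA\omega\tau.
\]
Sum over $k\le k_n\le L$ and use $L^4\omega\to0$. With probability tending to one,
\[
|\hat v_k-v_k|\le1/L\quad\text{and}\quad\|\hat c_k-c_k\|\le\tau/L\qquad\text{for all }k\le k_n.
\]
Let $\hat k$ minimize $\hat v_k$, and put $\hat v=\min\{1,\hat v_{\hat k}+1/L\}$. Recall that $\inf_kv_k\le\sigma_*^2\le1$. On the event above and for large $n$, it follows that $1/L\le\hat v\le v$ and $v_{\hat k}\le2\hat v$. Fix such a second block, and write $\Psi,\hat c,c$ for $\Psi_{\hat k},\hat c_{\hat k},c_{\hat k}$.

\emph{Step 3: the final estimate.} Let $\hat\beta$ be \eqref{est1} on the third block, with $\lambda=\lambda_n(\hat v)$ and $Z=\bar\beta[X]+\Psi(\hat\epsilon)+\hat c$. The new noise is
\[
\zeta=Z-\beta^*[X]=\Psi(\epsilon+\Delta[X])-\Delta[X]+\hat c.
\]
Put $\varrho(h)=\E\Psi(\epsilon+h)-\E\Psi(\epsilon)-h$. By Taylor's formula, $\|\varrho(h)\|\le(v_{\hat k}^{1/2}+L\|h\|)\|h\|$. For large $n$ we have $L\|\Delta[X]\|\le1/L\le\sqrt{\hat v}$, and so $\|\varrho(\Delta[X])\|\le3\sqrt{\hat v}\,\|\Delta[X]\|$. Since $\E\epsilon=0$, we have $c=-\E\Psi(\epsilon)-\E\varrho(\Delta[X])$. Hence $\|\hat c\|\lesssim\sqrt{\hat v}$ and
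\[
\E[\zeta|X]=\varrho(\Delta[X])-\E\varrho(\Delta[X])+\hat c-c .
\]
Therefore $\E[\|\zeta\|^2|X]\lesssim\hat v$ and $\E\|\E[\zeta|X]\|^2\lesssim A^2\hat v\tau^2$.

We have $\lambda\le\bar\lambda$ and $\hat v\ge\omega^2\ge\varphi(\lambda)^2$. It follows that $\lambda\ge n^{-b/(b+1)}$ and
\[
1/n\le\hat v\tau^2\le\hat v\lambda^{-1/b}/n=\lambda\varphi(\lambda)^2.
\]
Lemma \ref{lem:step}(b) with $m=0$ now gives $\E\|\hat\beta-\beta^*\|_{(\lambda)}^2\lesssim A^2\lambda\varphi(\lambda)^2$. By \eqref{norms} and Markov's inequality, $\|\hat\beta-\beta^*\|_s\lesssim\delta^{-1}\rho_n(\hat v)\le\delta^{-1}\rho_n(v)$ with conditional probability at least $1-\delta/2$.
\end{proof}

\begin{corollary}\label{cor}
In Theorem \ref{thm:adapt}, suppose that $Q$ has no nonzero Fisher direction, and that $s>0$ or $\varphi(x)=x^r$ with $r>0$. Then $\sup_{\beta^*\in\Omega_{\varphi,R}}\PP\{\|\hat\beta-\beta^*\|_s>a\rho_n\}\to0$ for every $a>0$.
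\end{corollary}
\begin{proof}
Since $\sigma_*=0$, it suffices to show that $\sup_n\rho_n(v)/\rho_n\to0$ as $v\to0$. For $\varphi(x)=x^r$ the ratio is a positive power of $v$. In general, let $v\le1$, and put $x=\lambda_n(v)/\lambda_n(1)$, $y=\varphi(\lambda_n(v))/\varphi(\lambda_n(1))$ and $\alpha=\frac12+\frac1{2b}$. Then $y\le1$ and $x^\alpha y=\sqrt v$. The ratio equals $x^sy\le v^{s/(2\alpha)}$.
\end{proof}

For the two bounded examples, the gain can be quantified.

\begin{theorem}\label{thm:fast}
Suppose Assumptions \ref{as1}--\ref{as4} hold, $0\le s\le\frac12$, and $n$ is large.
\begin{enumerate}
\item[(a)] Let $\epsilon$ be confined Brownian motion. There is an estimator, which uses $\Gamma$, such that
\[
\sup_{\beta^*\in\Omega_{\varphi,R}}\big(\E\|\hat\beta-\beta^*\|_s^2\big)^{1/2}\lesssim\tilde\rho_n .
\]
If $\varphi(x)=x^r$ with $0<r\le4-\frac1{2b}$, the same bound is attained without using $\Gamma$.
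\item[(b)] Let $\epsilon$ be the sign cascade, and suppose that $\varphi(2x)\lesssim\varphi(x)$ on $(0,1]$. There is an estimator, which uses $\Gamma$, such that
\[
\sup_{\beta^*\in\Omega_{\varphi,R}}\big(\E\|\hat\beta-\beta^*\|_s^2\big)^{1/2}\lesssim n^{-s}\varphi(1/n).
\]
If $\varphi(x)=x^r$ with $0<r\le\frac12$, the bound $(\log n/n)^{r+s}$ is attained without using $\Gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
We re-centre the responses repeatedly on blocks of growing size, as in streaming variance reduction \cite{FGKS}. Take disjoint blocks of sizes $n_j=2^j$ for $j_0<j\le J=\lfloor\log_2n\rfloor-1$. The constants $c_0$ (small), $C_1$ (large) and $j_0$ (large) are fixed below.

In case (a), put $\lambda^{(j)}=\tilde\lambda_{n_j}$, and note that $n_j\lambda^{(j)}\to\infty$. Let $\Psi_j$ be the map of Lemma \ref{lem:taboo} with $K=\lfloor(c_0n_j\lambda^{(j)})^{1/3}\rfloor$. In case (b), put $\lambda^{(j)}=C_1/n_j$, and let $\Psi_j$ be the map of Lemma \ref{lem:sign}. Write $\mathsf e_j=\lambda^{(j)}\varphi(\lambda^{(j)})^2$. In case (a),
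\begin{equation}\label{balance}
\mathsf e_j=(n_j\lambda^{(j)})^{-1/3}\,(\lambda^{(j)})^{-1/b}/n_j .
\end{equation}
In both cases $\mathsf e_{j-1}\le D\mathsf e_j$, with $D$ independent of $c_0$ and $C_1$. In case (a) we can take $D=2^{4/3}$.

Start from $\hat\beta^{(j_0)}=0$. On block $j$, let $\hat\beta^{(j)}$ be \eqref{est2} with
\[
\lambda=\lambda^{(j)},\qquad\bar\beta=\hat\beta^{(j-1)},\qquad Z=\bar\beta[X]+\Psi_j(Y-\bar\beta[X]).
\]
Conditionally on the earlier blocks, Lemma \ref{lem:step}(a) applies with $B=0$. In case (a) we have $v=C/K$ and $m=CK^3$. In case (b) we have $v=0$ and $m=\pi^2/4$.

Put $\mathsf a_j=\E\|\hat\beta^{(j)}-\beta^*\|^2_{(\lambda^{(j)})}$. Since $\lambda^{(j)}$ decreases, the lemma and \eqref{balance} give
\[
\mathsf a_j\le C'\mathsf e_j+\frac{Cm}{n_j\lambda^{(j)}}\,\mathsf a_{j-1},
\]
where only $C'$ depends on $c_0$ or $C_1$. Choose $c_0$, respectively $C_1$, so that the coefficient of $\mathsf a_{j-1}$ is at most $1/(2D)$. Then choose $j_0$ so that $\lambda^{(j)}\le1$ and, in case (a), $K\ge1$ for all $j\ge j_0$. We obtain $\mathsf a_j/\mathsf e_j\le C'+\frac12\mathsf a_{j-1}/\mathsf e_{j-1}$, and hence $\mathsf a_J\lesssim\mathsf e_J$. Since $n_J>n/4$, \eqref{norms} gives both displayed bounds for $\hat\beta=\hat\beta^{(J)}$.

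To avoid $\Gamma$, use \eqref{est1} and Lemma \ref{lem:step}(b) instead. In case (b), take $\lambda^{(j)}=C_1\log n_j/n_j$ with $C_1\ge C_0$. In case (a), the lower bound on $\lambda$ in the lemma holds for large $j_0$. In both cases $\mathsf e_j\ge n_j^{-2}$, so we only need to check that $\mathcal D\lesssim\lambda^{2r}$ at $\lambda=\lambda^{(j)}$. For $r\le\frac12$, the first entry in \eqref{Ddef} gives $\mathcal D\le\lambda^{2r}/(n_j\lambda)\le\lambda^{2r}$. In case (a) we have $1/n_j=\lambda^{1+\frac{3r}2+\frac3{4b}}$, and the second entry gives
\[
\mathcal D\lesssim\lambda^{\frac{3r}2-\frac1{4b}+2\min\{r,1\}}.
\]
This exponent is at least $2r$ when $\frac12\le r\le4-\frac1{2b}$.
\end{proof}

\begin{remark}
For $\varphi(x)=x^r$ we have $\tilde\rho_n=n^{-\frac{4b(r+s)}{3+4b+6rb}}$ and $\rho_n=n^{-\frac{4b(r+s)}{4+4b+8rb}}$. The gain is a power of $n$ for all $r,b,s$. The prediction error in (a) is $o(n^{-1/2})$ as soon as $2rb>3$. The doubling condition in (b) holds whenever $\varphi$ is covered by a finite qualification, as in \cite{GS}.
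\end{remark}

We turn to the lemmas. The first is the main step. It gives an exactly unbiased estimate of an arbitrary shift $h\in L^2$ from one curve, and its variance can be made arbitrarily small near $h=0$. Using periodicity to remove a bias is familiar from dithered quantization \cite{Sch}, and the variance bound is of Kipnis--Varadhan type \cite{KV}.

\begin{lemma}\label{lem:taboo}
Let $\epsilon$ be confined Brownian motion. For each integer $K\ge1$ there is a Borel map $\Psi:\Y\to\Y$ such that, for all $h\in\Y$ and an absolute constant $C\ge1$,
\[
\E\Psi(\epsilon+h)=h,\qquad\E\|\Psi(\epsilon+h)-h\|^2\le C\big(K^{-1}+K^3\|h\|^2\big).
\]
\end{lemma}

\begin{proof}
\emph{Construction.} Put $\eta=\frac12K^{-2}$. Let $g_0$ be the $\pi$-periodic function equal to $x$ on $(-\frac\pi2,\frac\pi2]$. Let $w\ge0$ be smooth, even and $\pi$-periodic, supported within distance $\eta$ of $\frac\pi2+\pi\mathbb Z$, with integral $1$ over a period and $w\lesssim1/\eta$. Over a period,
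\[
\int g_0(x)\sin2x\,dx=\frac\pi2,\qquad\int w'(x)\sin2x\,dx=-2\int w(x)\cos2x\,dx\ge2\cos1>1.
\]
So for some $c\in(0,\frac\pi2)$ the function $g=g_0-cw'$ is orthogonal to $\sin2x$. It is odd almost everywhere, so it is also orthogonal to $1$ and $\cos2x$. Hence, for every $a\in\mathbb R$,
\[
\E g(\epsilon(t)+a)=\frac1\pi\int_{-\pi/2}^{\pi/2}g(x)\big(1+\cos(2x-2a)\big)\,dx=0.
\]
Define $\Psi(y)=y-\Pi_K(g\circ y)$. Then $\E\Psi(\epsilon+h)=h$. With $V_a(x)=x-g(x+a)$ and $V(t)=V_{h(t)}(\epsilon(t))$, we have
\begin{equation}\label{split}
\Psi(\epsilon+h)-h=(I-\Pi_K)\epsilon+\Pi_KV .
\end{equation}

\emph{Coefficients of $V_a$.} Let $\hat V_k(a)$ be the coefficients of $V_a$ in the basis $(U_k)$. Note that $\hat V_1(a)=0$. We claim that
\begin{equation}\label{Hminus}
\sum_{k\ge1}k^{-2}\hat V_k(a)^2\lesssim\eta+a^2/\eta .
\end{equation}
The part $x-g_0(x+a)$ of $V_a$ is bounded by $\pi$. It equals $-a$ outside a set of $q$-measure $O(\min\{1,|a|^3\})$. So its squared norm in $L^2(q)$ is $O(a^2)$.

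For the other part, let $\hat W_k$ be the coefficients of $w'(\cdot+a)$, and let $\Phi(x)=\sum_k\alpha_k\sin k(x+\frac\pi2)$ be a finite sum. Integration by parts on $(-\frac\pi2,\frac\pi2)$ gives
\[
\frac\pi2\sum_k\alpha_k\hat W_k=\int w'(x+a)\Phi(x)\cos x\,dx=-\int w(x+a)\cos x\,\big(\Phi'(x)-\Phi(x)\tan x\big)\,dx .
\]
By Hardy's inequality, $\int\Phi^2\tan^2\lesssim\int\Phi'^2=\frac\pi2\sum_kk^2\alpha_k^2$. On the support of $w(\cdot+a)$ we have $|\cos x|\le\eta+|a|$. The Cauchy--Schwarz inequality and duality now give
\[
\sum_kk^{-2}\hat W_k^2\lesssim\int w(x+a)^2\cos^2x\,dx\lesssim(\eta+|a|)^2/\eta ,
\]
which proves \eqref{Hminus}.

\emph{Variance.} By \eqref{kernel},
\[
\E V(t)V(t')=\sum_{k\ge2}e^{-(k^2-1)|t-t'|/2}\,\hat V_k(h(t))\hat V_k(h(t')).
\]
For every interval $I$, Young's convolution inequality gives
\[
\E\Big(\int_IV\Big)^2\le\sum_{k\ge2}\frac4{k^2-1}\int_I\hat V_k(h(t))^2\,dt .
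\]
This needs no regularity of $h$. Summing over the $K$ subintervals and using \eqref{Hminus}, we get
\[
\E\|\Pi_KV\|^2\lesssim K(\eta+\|h\|^2/\eta)\lesssim K^{-1}+K^3\|h\|^2.
\]

Finally, let $\hat x_k$ be the coefficients of the function $x$. They are the sine coefficients of $x\cos x$, which is smooth and vanishes at $\pm\frac\pi2$, so $\sum_kk^2\hat x_k^2<\infty$. By \eqref{kernel}, $\E(\epsilon(t)-\epsilon(t'))^2\le|t-t'|\sum_kk^2\hat x_k^2$. Hence $\E\|(I-\Pi_K)\epsilon\|^2\lesssim1/K$, and \eqref{split} completes the proof.
\end{proof}

\begin{lemma}\label{lem:sign}
Let $\epsilon$ be the sign cascade, and put $\Psi(y)=y-\sin(\frac\pi2y)$. For all $h\in\Y$, we have $\E\Psi(\epsilon+h)=h$ and $\|\Psi(\epsilon+h)-h\|\le\frac\pi2\|h\|$.
\end{lemma}
\begin{proof}
Since $\epsilon(t)=\pm1$, we have $\Psi(\epsilon+h)-h=\epsilon\,(1-\cos\frac\pi2h)$ pointwise.
\end{proof}

\begin{lemma}\label{lem:family}
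There are $C^2$ maps $\Psi_k:\Y\to\Y$ and numbers $L_k$, $k\ge1$, not depending on $Q$, with the following properties.
\begin{enumerate}
\item[(a)] $D\Psi_k(y)=a_k(y)I+T_k(y)$ with $a_k(y)\in\mathbb R$. The quantities $\|\Psi_k(y)\|$, $|a_k(y)|+\|T_k(y)\|_{HS}$ and $\|D^2\Psi_k(y)\|$ are at most $L_k$ for all $y$.
\item[(b)] For every centred $Q$ of finite variance, the numbers $v_k=\E\|\Psi_k(\epsilon)\|^2+\|I-\E D\Psi_k(\epsilon)\|^2$ satisfy $\inf_kv_k\le\sigma_*^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The space $\Y$ is separable, and so is every subset of $C^1(\mathbb R^d)$ under locally uniform convergence of functions and gradients. Hence there is a countable $\mathcal T_0\subset\mathcal T$ such that each $F\in\mathcal T$ is, together with its gradient, the pointwise limit of a sequence in $\mathcal T_0$ with uniformly bounded gradients. Fix a smooth function $\vartheta$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $(\Psi_k)$ enumerate the maps
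\[
\Psi(y)=\vartheta(\|y\|^2/j)\,(y-G(y)),\qquad G=\sum_{i\le d}F_ie_i,\quad F_i\in\mathcal T_0,\quad d,j\ge1.
\]
Each is supported in a ball, and
\[
D\Psi(y)=\vartheta(\|y\|^2/j)(I-DG(y))+\tfrac2j\vartheta'(\|y\|^2/j)\,\langle y,\cdot\rangle\,(y-G(y)).
\]
This gives (a). For fixed $G$, the derivative is bounded uniformly in $j$. By dominated convergence, the quantity in (b) tends to $\E\|\epsilon-G(\epsilon)\|^2+\|\E DG(\epsilon)\|^2$ as $j\to\infty$. By dominated convergence again, the infimum of this limit is unchanged if we allow all $F_i\in\mathcal T$. For $F_i\in\mathcal Z$ its second term vanishes, and by \eqref{sigstar} its first term can be made arbitrarily close to $\sigma_*^2$.
\end{proof}

The last lemma analyses one regression step. The sampling error of $\Gamma_n$ needs a sharper bound than in \cite{GS}, where its contribution is of order $\rho_n$ however small the noise is.

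\begin{lemma}\label{lem:step}
Suppose Assumptions \ref{as1}--\ref{as3} hold. Fix $\bar\beta\in\LL$, and put $\Delta=\beta^*-\bar\beta$. Let $(X_i,Z_i)_{i\le n}$, $n\ge2$, be independent copies of $(X,\beta^*[X]+\zeta)$, where for some $v,m,B\ge0$,
\[
\E[\|\zeta\|^2|X]\le v+m\|\Delta[X]\|^2,\qquad\E\|\E[\zeta|X]\|^2\le B^2 .
\]
For $0<\lambda\le1$ put
\begin{gather}
\mathcal E=\lambda\varphi(\lambda)^2+\frac{v\lambda^{-1/b}}n+\frac m{n\lambda}\|\Delta\|_{(\lambda)}^2+B^2,\notag\\
\mathcal D=\frac1n\min\Big\{\sup_{\lambda\le x\le\tilde\kappa}\frac{\varphi(x)^2}x,\ \lambda^{1-1/b}\sup_{\lambda\le x\le\tilde\kappa}\frac{\varphi(x)^2}{x^2}\Big\}.\label{Ddef}
\end{gather}
\begin{enumerate}
\item[(a)] If $m\ge1$, then $\E\|\tilde\beta_\lambda-\beta^*\|_{(\lambda)}^2\lesssim\mathcal E$.
\item[(b)] If $\lambda\ge C_0\log n/n$ for a suitable constant $C_0\ge2$, then
\[
\E\|\hat\beta_\lambda-\beta^*\|_{(\lambda)}^2\lesssim\mathcal E+\lambda\mathcal D+n^{-3}\lesssim\mathcal E+n^{-1}.
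\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $T=\Gamma+\lambda$, $P=\mathbf 1\{\Gamma\ge\lambda\}$ and $\xi=\frac1n\sum_i\zeta_i\otimes\chi(X_i)$. The variable $\ell=\|T^{-1/2}\chi(X)\|^2$ satisfies $\ell\le\tilde\kappa/\lambda$ and $\E\ell=\mathcal N(\lambda)$. For $z\in\LL$ we have $\langle z,\E\xi\rangle=\E\langle z[X],\zeta\rangle\le B\|z\|_{1/2}$, so $\|T^{-1/2}\E\xi\|\le B$. Computing variances, we get
\begin{align}
\E\|T^{-1/2}\xi\|^2&\le B^2+\tfrac1n\E[\ell\|\zeta\|^2]\lesssim\mathcal E,\label{v1}\\
\E\|T^{-1/2}(\Gamma_n-\Gamma)z\|^2&\le\tfrac1n\E[\ell\|z[X]\|^2]\lesssim\tfrac1n\min\{\lambda^{-1}\|z\|_{1/2}^2,\ \lambda^{-1/b}\|z\|^2\}.\label{v2}
\end{align}

(a) We have $\tilde\beta_\lambda-\beta^*=-(I-P)\beta^*+g_\lambda(\Gamma)\big((\Gamma_n-\Gamma)\Delta+\xi\big)$. Moreover $\|(I-P)\beta^*\|_{(\lambda)}^2\le2R^2\lambda\varphi(\lambda)^2$ and $\|Tg_\lambda(\Gamma)\|\le2$. Now apply \eqref{v1} and \eqref{v2}.

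(b) Let $\mathcal G$ be the event $\{T\le2(\Gamma_n+\lambda)\}$, which can be checked on $\mathcal F$. The operator Bernstein inequality \cite[Proposition 8]{RCR} gives $\PP(\mathcal G^c)\le C\lambda^{-1}e^{-cn\lambda}$ for $0<\lambda\le\|\Gamma\|$, with constants depending only on $\tilde\kappa$. Here $\|\Gamma\|\ge1$ because of the intercept. So $\PP(\mathcal G^c)\lesssim n^{-3}$ if $C_0$ is large. Given the predictors, the mean squared error is always $O(1+\lambda^{-2}(v+m\|\Delta\|^2))$. Since $\lambda\ge1/n$ and $\|\Delta\|^2\le\lambda^{-1}\|\Delta\|_{(\lambda)}^2$, the event $\mathcal G^c$ contributes $O(n^{-3}+\mathcal E)$.

Put $\hat P=\mathbf 1\{\Gamma_n<\lambda/2\}$. Then $\hat\beta_\lambda-\beta^*=-\hat P\beta^*+g_{\lambda/2}(\Gamma_n)\xi$. On $\mathcal G$ we have $\|T^{1/2}g_{\lambda/2}(\Gamma_n)T^{1/2}\|\le6$ and $\|T^{1/2}\hat P\|^2\le3\lambda$. Hence
\[
\|\hat\beta_\lambda-\beta^*\|_{(\lambda)}\le6\|T^{-1/2}\xi\|+\sqrt{3\lambda}\,\big(R\varphi(\lambda)+\|\hat PP\beta^*\|\big).
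\]
For the last term we use the standard series for Sylvester's equation \cite[Section VII.2]{Bha}. Put $z_k=\lambda^kg_\lambda(\Gamma)^{k+1}\beta^*$. Then $\Gamma z_0=P\beta^*$ and $\Gamma z_{k+1}=\lambda z_k$. Since $\|\Gamma_n\hat P\|\le\lambda/2$, telescoping gives
\[
\hat PP\beta^*=\sum_{k\ge0}(\Gamma_n/\lambda)^k\hat P(\Gamma-\Gamma_n)z_k .
\]
On $\mathcal G$, the norm of this sum is at most $\sqrt{3\lambda}\sum_k2^{-k}\|T^{-1/2}(\Gamma-\Gamma_n)z_k\|$. With suprema over $[\lambda,\tilde\kappa]$, we have $\|z_k\|\le R\sup\varphi(x)/x$ and $\|z_k\|_{1/2}\le R\sup\varphi(x)/\sqrt x$. By \eqref{v2} and Minkowski's inequality, $\E[\mathbf 1_{\mathcal G}\|\hat PP\beta^*\|^2]\lesssim\mathcal D$. Finally, $\lambda\mathcal D\le\varphi(\tilde\kappa)^2/n$.
\end{proof}

\section{Lower Bounds}\label{sec4}
In this section the infima range over all estimators, including those that know $Q$ and the law of $X$. The Kullback--Leibler divergence used in \cite{GS} is infinite between distinct translates of a bounded noise law. We therefore use a weighted form of Assouad's lemma; compare \cite[Section 2.7]{Tsy}.

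\begin{lemma}\label{lem:assouad}
Let $\alpha_1,\dots,\alpha_d\in\LL$ be orthogonal for $\|\cdot\|_s$, and put $W=\sum_j\|\alpha_j\|_s^2$. For $\theta\in\{0,1\}^d$, let $P_\theta$ be the law of the sample when the target is $\beta_\theta=\sum_j\theta_j\alpha_j$. Suppose that $\TV(P_\theta,P_{\theta'})\le\frac12$ whenever $\theta$ and $\theta'$ differ in one coordinate. Then every estimator satisfies
\[
\max_\theta P_\theta\{\|\hat\beta-\beta_\theta\|_s^2\ge W/32\}\ge\tfrac18 .
\]
\end{lemma}
\begin{proof}
Let $\hat\theta$ minimize $\|\hat\beta-\beta_{\theta}\|_s$, so that $\|\beta_{\hat\theta}-\beta_\theta\|_s\le2\|\hat\beta-\beta_\theta\|_s$. If $\theta$ is uniform, then $\hat\theta_j\ne\theta_j$ with probability at least $\frac14$ for each $j$. So $\|\beta_{\hat\theta}-\beta_\theta\|_s^2\in[0,W]$ has mean at least $W/4$. It is therefore at least $W/8$ with probability at least $\frac18$.
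\end{proof}

\subsection{Distances between translates of the noise law}

\begin{lemma}\label{lem:tv}
If $u$ is a Fisher direction of $Q$ with $\E S_u^2=1$, then for all real $c_1,\dots,c_n$,
\[
\TV\big(Q^{\otimes n},Q_{c_1u}\otimes\dots\otimes Q_{c_nu}\big)\le\tfrac12\Big(\sum_lc_l^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $F$ be a smooth, compactly supported function of finitely many coordinates on $\Y^n$, with $|F|\le1$. Applying \eqref{score} in each variable gives
\[
\frac d{dx}\E F\big((\epsilon_l+xc_lu)_l\big)=\E\Big[F\big((\epsilon_l+xc_lu)_l\big)\sum_lc_lS_u(\epsilon_l)\Big].
\]
The scores are independent and centred, so the modulus of the right side is at most $(\sum_lc_l^2)^{1/2}$. Integrate over $x\in[0,1]$. The supremum over $F$ of the resulting difference of expectations is $2\,\TV$.
\end{proof}

Integration by parts for Brownian paths kept in a region produces boundary terms \cite{Zam,FI}. In the next bound, the boundary gives the term that is linear in the size of the shift.

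\begin{lemma}\label{lem:hell}
Let $Q$ be given by \eqref{taboo}. Let $u$ be a Lipschitz function that vanishes outside the interior of an interval $I\subseteq[0,1]$, with $\|u\|_\infty\le\eta\le\frac12$. Then, with an absolute constant,
\[
H^2(Q,Q_u)\lesssim\|u'\|^2+\eta|I|+\eta^2 .
\]
\end{lemma}
\begin{proof}
Let $\mathcal C=\{\|y\|_\infty<\frac\pi2\}$. By the Cameron--Martin formula, the density of $Q_u$ is obtained from \eqref{taboo} by replacing $\mathbf 1_{\mathcal C}$ with $\mathbf 1_{\mathcal C+u}\,\mathsf M$, where $\mathsf M=\exp(\int u'\,dy-\frac12\|u'\|^2)$. The set $\mathcal C\cap(\mathcal C+u)$ contributes to $H^2$ at most a constant times
\[
\int(1-\sqrt{\mathsf M})^2\,d\mathbb W=2\pi(1-e^{-\|u'\|^2/8})\lesssim\|u'\|^2 .
\]
Its complement contributes at most $2\PP\{\sup_I|\epsilon|\ge a\}$, where $a=\frac\pi2-\eta$.

Let $\mathsf P^a_t$ be the semigroup of Brownian motion killed on leaving $(-a,a)$. Its normalized ground state is $f_a(x)=a^{-1/2}\cos(\frac{\pi x}{2a})\mathbf 1\{|x|<a\}$, with eigenvalue $e^{-\pi^2t/(8a^2)}$. By stationarity, and since $\mathsf P_t^a$ is a positive operator,
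\[
\PP\{\sup_I|\epsilon|<a\}=e^{|I|/2}\langle f_{\pi/2},\mathsf P^a_{|I|}f_{\pi/2}\rangle\ge e^{|I|/2-\pi^2|I|/(8a^2)}\langle f_{\pi/2},f_a\rangle^2 .
\]
Since $\|f_a-f_{\pi/2}\|_\infty\lesssim\eta$, the last inner product is at least $1-C\eta^2$. So the right side is at least $1-C\eta|I|-C\eta^2$.
\end{proof}

\subsection{Optimality of the rates}
The first lower bound holds for every admissible predictor and matches Theorem \ref{thm:adapt}.

\begin{theorem}\label{thm:low}
Suppose Assumptions \ref{as1}--\ref{as4} hold, $\sigma_*>0$ and $0\le s\le\frac12$. There is $c>0$, not depending on $Q$, such that for all large $n$,
\[
\inf_{\hat\beta}\sup_{\beta^*\in\Omega_{\varphi,R}}\PP\big\{\|\hat\beta-\beta^*\|_s\ge c\rho_n(\sigma_*^2)\big\}\ge\tfrac18 .
\]
The same holds if $\Y$ is replaced by a finite-dimensional Hilbert space.
\end{theorem}
\begin{proof}
Choose Fisher directions $u_1,\dots,u_K$ with orthonormal scores and $\frac12\sigma_*^2\le\sum_k\|u_k\|^2\le\sigma_*^2$. Diagonalizing their Gram matrix by an orthogonal transformation, we may assume that the $u_k$ are also orthogonal in $\Y$.

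Put $\lambda=\lambda_n(\sigma_*^2)$ and $M=\lfloor\frac12(b_0/\lambda)^{1/b}\rfloor$. For large $n$, we have $M\asymp\lambda^{-1/b}$ and $\lambda\le\mu_i\le C\lambda$ for $M<i\le2M$. We apply Lemma \ref{lem:assouad} to
\[
\alpha_{ik}=a\,u_k\otimes\phi_i\qquad(M<i\le2M,\ k\le K),\qquad a^2=\frac{c_1}{n\lambda}.
\]
By the choice of $\lambda$, we have $a^2M\sigma_*^2\asymp c_1\varphi(\lambda)^2$. So all $\beta_\theta$ lie in $\Omega_{\varphi,R}$ if $c_1$ is small, and $W\asymp c_1\rho_n(\sigma_*^2)^2$.

Given the predictors, changing $\theta_{ik}$ shifts $Y_l$ by $\pm a\langle\phi_i,\chi(X_l)\rangle u_k$. By Lemma \ref{lem:tv} and Jensen's inequality, neighbouring laws satisfy $\TV\le\frac12a\sqrt{n\mu_i}$. This is at most $\frac12$ if $c_1$ is small.
\end{proof}

\begin{remark}
By \eqref{scal}, $\rho_n(\sigma_*^2)\ge\sigma_*\rho_n$. Suppose that $s>0$ or $\varphi(x)=x^r$. Theorems \ref{thm:adapt} and \ref{thm:low} and Corollary \ref{cor} then show that \emph{$\rho_n$ is the minimax rate in probability for the noise law $Q$ if and only if $Q$ has a nonzero Fisher direction}. By Theorem \ref{thm:fast}, Examples \ref{ex:taboo} and \ref{ex:sign} have none.
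\end{remark}

The next theorem matches Theorem \ref{thm:fast}. Its second part limits the improvement that any noise law can give.

\begin{theorem}\label{thm:sharp}
For all $p\ge1$, $\kappa>0$ and $b>1$, there is a predictor satisfying Assumptions \ref{as2} and \ref{as3} with the following property. For all $\varphi,R$ as in Assumption \ref{as1} and $0\le s\le\frac12$, there is $c>0$ such that for all large $n$,
\[
\inf_{\hat\beta}\sup_{\beta^*\in\Omega_{\varphi,R}}\PP\big\{\|\hat\beta-\beta^*\|_s\ge c\,\mathsf r_n\big\}\ge\tfrac18
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $\epsilon$ is confined Brownian motion, and $\mathsf r_n=\tilde\rho_n$;
\item[(b)] $\epsilon$ is any noise independent of $X$, and $\mathsf r_n=n^{-s}\varphi(c/n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $x_{j,+},x_{j,-}$, $j\ge1$, be orthogonal functions in $L^2(S_1)$ of squared norm $\kappa$. Let $X$ take each of the values $x_{j,\pm}$ with probability $\nu_j$, proportional to $j^{-b}$. The vectors $f_{j,\pm}=\chi(x_{j,\pm})-\chi(0)$ are orthogonal to each other and to $\chi(0)$, and have squared norm $\bar\kappa=\tilde\kappa-1$. The operator $\Gamma$ differs from $\sum_{j,\pm}\nu_jf_{j,\pm}\otimes f_{j,\pm}$ by an operator of rank at most two. By Weyl's inequalities, $\mu_i\asymp i^{-b}$.

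Put $d_j=(f_{j,+}-f_{j,-})/\bar\kappa$. Then $\langle d_j,\chi(x)\rangle$ equals $\pm1$ at $x_{j,\pm}$ and vanishes at the other atoms. Hence $\Gamma d_j=\bar\kappa\nu_jd_j$. The $d_j$ are orthogonal, with $\|d_j\|^2=2/\bar\kappa$.

(a) Put $\lambda=\tilde\lambda_n$. Then $\varphi(\lambda)^2=\lambda^{-1/b}(n\lambda)^{-4/3}$ and $n\lambda\to\infty$. There are $M\asymp\lambda^{-1/b}$ indices $j$ with $\lambda\le\bar\kappa\nu_j\le2\lambda$. Put $K=\lceil(C_2n\lambda)^{1/3}\rceil$, and let $I_1,\dots,I_K$ be the equal subintervals of $[0,1]$. Define
\[
u_k(t)=K^{-2}\sin(\pi Kt)\,\mathbf 1_{I_k}(t).
\]
Then $\|u_k\|^2=\frac12K^{-5}$ and $\|u_k'\|^2=\frac{\pi^2}2K^{-3}$. Lemma \ref{lem:hell} gives $H^2(Q,Q_{\pm u_k})\lesssim K^{-3}$.

We apply Lemma \ref{lem:assouad} to the $MK$ elements $u_k\otimes d_j$. Their squared norms sum to a quantity of order $MK^{-4}\asymp C_2^{-4/3}\varphi(\lambda)^2$. So all $\beta_\theta$ lie in $\Omega_{\varphi,R}$ if $C_2$ is large, and $W\asymp C_2^{-4/3}\tilde\rho_n^2$. Changing $\theta_{jk}$ shifts the response by $\pm u_k$ when $X\in\{x_{j,+},x_{j,-}\}$, and has no effect otherwise. Hence neighbouring laws satisfy $H^2\lesssim n\nu_jK^{-3}\lesssim1/C_2$. For large $C_2$ this gives $\TV\le\frac12$.

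(b) Choose $j$ with $\frac1{8n}\le\nu_j\le\frac1{4n}$. Apply Lemma \ref{lem:assouad} to the single element $R\varphi(\bar\kappa\nu_j)\,e_1\otimes d_j/\|d_j\|$ of $\Omega_{\varphi,R}$. The samples under the two targets coincide unless one of $x_{j,\pm}$ is observed. So $\TV\le2n\nu_j\le\frac12$.
\end{proof}

Finally, we show that neither gain can be obtained from finitely many linear functionals of the response. Observing a finite family of continuous linear functionals, such as daily averages or principal component scores, is the same as observing $\Lambda Y$ for an orthogonal projection $\Lambda$ of finite rank.

\begin{theorem}\label{thm:rank}
Let $\epsilon$ be confined Brownian motion or the sign cascade, and let $\Lambda\ne0$ be an orthogonal projection of finite rank on $\Y$. Then $\Lambda\epsilon$ has a $C^\infty$ density on the range of $\Lambda$, and every vector in that range is a Fisher direction of its law. Consequently, under Assumptions \ref{as1}--\ref{as4} and for $0\le s\le\frac12$, there is $c_\Lambda>0$ such that for all large $n$,
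\[
\inf_{\hat\beta}\sup_{\beta^*\in\Omega_{\varphi,R}}\PP\big\{\|\hat\beta-\Lambda\beta^*\|_s\ge c_\Lambda\rho_n\big\}\ge\tfrac18,
\]
where the infimum is over estimators based on $(X_i,\Lambda Y_i)_{i\le n}$.
\end{theorem}

\begin{proof}
Let $\mathbb S$ be the unit sphere of the range of $\Lambda$. We show below that for every integer $m\ge1$,
\begin{equation}\label{fourier}
\sup_{w\in\mathbb S}\big|\E e^{i\theta\langle w,\epsilon\rangle}\big|=O(\theta^{-m/2})\qquad(\theta\to\infty),
\end{equation}
with constants depending on $\Lambda$ and $m$. Then $\Lambda\epsilon$ has a $C^\infty$ density $f$, whose support is compact because $\epsilon$ is bounded. Since $f\ge0$, Taylor's formula gives Glaeser's inequality $(\partial_uf)^2\le2f\sup|\partial_u^2f|$. Hence $-\partial_uf/f$ is a square-integrable score for every $u$. The lower bound follows from \eqref{scal} and Theorem \ref{thm:low}, applied to the model $\Lambda Y=(\Lambda\beta^*)[X]+\Lambda\epsilon$.

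\emph{Proof of \eqref{fourier} for confined Brownian motion.} By compactness, it suffices to treat $w$ near a fixed $w_0\in\mathbb S$. Choose disjoint closed intervals $I_1,\dots,I_m$ on each of which $w_0$ is not almost everywhere zero. Choose smooth functions $h_j$, supported in their interiors, with $\langle w_0,h_j\rangle=1$. For $w$ near $w_0$ we have $\langle w,h_j\rangle\ge\frac12$. Put
\[
u_j=\frac{\pi h_j}{\theta\langle w,h_j\rangle},\qquad
\Phi_j=\E\Big[\exp\Big(i\theta\int_{I_j}w\epsilon\Big)\,\Big|\,\text{values of $\epsilon$ at the ends of $I_j$}\Big].
\]
Let $G$ be any function of these two values with $|G|\le1$. The functional $G\exp(i\theta\int_{I_j}w\epsilon)$ changes sign when $u_j$ is added to $\epsilon$. So its expectation has modulus at most $\TV(Q,Q_{u_j})$. Optimizing over $G$ and using Lemma \ref{lem:hell}, we get $\E|\Phi_j|=O(\theta^{-1/2})$.

Given the path outside the interiors of the $I_j$, the $m$ pieces are independent, and the law of each depends only on its end values. The transition densities \eqref{kernel} across the gaps between the intervals are bounded. Therefore
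\[
\big|\E e^{i\theta\langle w,\epsilon\rangle}\big|\le\E\prod_{j=1}^m|\Phi_j|=O\Big(\prod_{j=1}^m\E|\Phi_j|\Big)=O(\theta^{-m/2}).
\]

\emph{Proof of \eqref{fourier} for the sign cascade.} As $a\to0$, the $1$-Lipschitz maps $w\mapsto a^{-1}\sin(aw)$ on $\Y$ converge pointwise to the identity, and hence uniformly on $\mathbb S$. So there are $a_0,c>0$ with $\|\sin(aw)\|^2\ge2c$ for all $w\in\mathbb S$ and $a\in[a_0,2a_0]$. For large $\theta$, choose $k$ with $a=2^{-k}\theta\in[a_0,2a_0]$.

Let $\epsilon^{>k}(t)$ be the product of the signs $\varsigma_I$ with $t\in I$ and $|I|<2^{-k}$. For the dyadic intervals of length $2^{-k}$, put $c_I=\int_Iw\epsilon^{>k}$. These variables are independent. Given the signs of all other lengths, $\langle w,\epsilon\rangle=\sum_I\pm c_I\varsigma_I$. Also $|\E e^{ix\varsigma_I}|\le1-\gamma_k\sin^2x$ for real $x$. Hence
\[
\big|\E e^{i\theta\langle w,\epsilon\rangle}\big|\le\exp\Big(-\gamma_k\sum_I\E\sin^2(\theta c_I)\Big)
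=\exp\Big(-\gamma_k2^k\,\E\big\|\sin\big(a\,\Pi_{2^k}(w\epsilon^{>k})\big)\big\|^2\Big).
\]
We have $\E\|w\epsilon^{>k}-w\|^2\le4\sum_{l>k}\gamma_l\to0$, and $\Pi_{2^k}w\to w$ uniformly on $\mathbb S$. So the last expectation is at least $c$ for large $k$. Since $\gamma_k2^k$ is of order $\theta^{1/2}$, \eqref{fourier} follows.
\end{proof}

\begin{remark}
Since $\|\Lambda\hat\beta-\Lambda\beta^*\|_s\le\|\hat\beta-\beta^*\|_s$, Theorems \ref{thm:fast} and \ref{thm:rank} separate two ways of solving the same problem. Suppose that the source condition is of H\"older type and that only the regression of the total $\int_0^1Y$ on $X$ is of interest. For both noise laws, discarding the rest of the curve costs a power of $n$, and so does keeping any fixed finite number of linear functionals.
\end{remark}

\begin{remark}
Theorem \ref{thm:sharp} concerns one predictor, so the faster rates are sharp in the worst case and may be improvable for other predictors. We have not determined whether the polynomial gains can be reached without knowing $Q$, or whether $\Gamma$ is needed outside the ranges of $r$ stated in Theorem \ref{thm:fast}.
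\end{remark}

\end{document}
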